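\documentclass[onecolumn,aps,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Her}{Her}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\smin}{s_{\min}}
\newcommand{\rate}{\mathcal{I}}

\begin{document}

\title{Population abundances and the probability of instability in large Gaussian ecosystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The community matrix of a Lotka-Volterra equilibrium is the product $XA$ of a diagonal matrix of abundances and an interaction matrix. Gibbs, Grilli, Rogers and Allesina proposed that, for a large random $A$,abundances alter stability only with exponentially small probability. We study this proposal for $S$ species with Gaussian interactions, correlation $\rho\in(-1,1)$ between reciprocal coefficients, and abundances that are independent of the random interactions but otherwise arbitrary. The answer depends on the sign of $\rho$. If $\rho\ge0$ and the mean of $A$ is any symmetric matrix of norm at most $S$, the probability of instability is the same for all abundance vectors, up to a power of $S$. For every $\rho<0$, in contrast, there is a distribution of self-regulation strengths for which $A$ is stable and independently sampled abundances destabilize it, with probability tending to one. With constant self-regulation and mean-zero interactions the proposal holds for every $\rho$: all abundance vectors share one stability threshold and, on its stable side, one explicit exponential rate of instability. In that stable regime we also prove that, for isotropic random growth rates, instability is exponentially unlikely conditionally on feasibility.
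\end{abstract}

\maketitle

\section{Introduction}

A community of $S$ interacting populations is often described by the generalized Lotka-Volterra equations
\begin{equation}
\frac{dx_i}{dt}=x_i\Big(r_i+\sum_jA_{ij}x_j\Big).
\label{eq:LV}
\end{equation}
An equilibrium $x$ is feasible if all its entries are positive. Its Jacobian, the community matrix, is $XA$ with $X=\diag(x)$. We call a matrix \emph{stable} if all its eigenvalues have negative real part, and \emph{unstable} otherwise.

May~\cite{May} modeled the community matrix as a random matrix and found a sharp loss of stability with increasing complexity. Allesina and Tang~\cite{AT} located the threshold when reciprocal coefficients are correlated. These calculations amount to setting $X=I$. Real abundances differ by orders of magnitude, and the neglect of the equilibrium itself has been criticized since the work of Roberts~\cite{Roberts}.

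Gibbs, Grilli, Rogers and Allesina~\cite{GGRA} argued that the omission is harmless: for large random $A$, the matrix $XA$ should be stable exactly when $A$ is. Stone~\cite{Stone} reached a similar conclusion. The evidence in~\cite{GGRA} is a cavity calculation, solved for uncorrelated interactions, together with simulations. In the simulations the probability that abundances destabilize a stable $A$ decays exponentially with $S$. They also cover correlated interactions, variable self-regulation, and abundances generated by random growth rates.

Related non-rigorous calculations describe the limiting spectra of such products~\cite{AFM,BP,GVC}. The rigorous results known to us are of three kinds. If $A+A^T$ is negative definite then every $XA$ is stable, but this requires strictly more self-regulation than the stability of $A$~\cite{TA}. For independent entries and bounded deterministic structure, the spectrum can be located with high probability~\cite{BC,AEKN}. For $X=I$, the exponential cost of an outlying eigenvalue of a Gaussian elliptic matrix is known~\cite{FK16,BFK,BLO}. The last results rest on explicit eigenvalue densities, which are not available for $XA$.

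Our goal is to determine the probability that $XA$ is unstable, for Gaussian interactions and with no bound on the abundances. For nonnegative correlation and symmetric mean interactions we find this probability up to a polynomial factor, and it does not depend on $X$ (Theorem~\ref{thm:compare}). For constant self-regulation and any correlation in $(-1,1)$ we prove both directions of the equivalence proposed in~\cite{GGRA}, and identify the exponential rate (Theorem~\ref{thm:rate}).

We then test the limits of the principle. It fails for every negative correlation once self-regulation is allowed to vary (Theorem~\ref{thm:fail}). With constant self-regulation, the stable side survives the dependence between $X$ and $A$ that random growth rates create (Theorem~\ref{thm:feas}). The main text gives the statements and the ideas. The appendices contain complete proofs.

\section{Gaussian interactions and arbitrary abundances}

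Fix $\rho\in(-1,1)$ and write
\begin{equation}
A=B-D .
\end{equation}
The real symmetric matrix $D$ holds the self-regulation terms and any symmetric mean interactions. The random part $B$ is a real Gaussian elliptic matrix: its entries are jointly Gaussian and centered, with
\begin{equation}
\E B_{ij}B_{kl}=\frac{\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk}}{S}.
\end{equation}
Positive $\rho$ favors competitive and mutualistic pairs, and negative $\rho$ favors predator-prey pairs. The diagonal of $B$ fluctuates on the scale $S^{-1/2}$, like the other entries. Constant self-regulation means $D=\kappa I$, and the classical stability condition for $A$ is then $\kappa>1+\rho$.

Throughout we use the decomposition
\begin{equation}
B=\frac{\gamma}{\sqrt S}\,G+\tau W,\qquad W=\frac{G'\pm G'^T}{\sqrt{2S}},\qquad \tau^2=|\rho|,\quad \gamma^2=1-|\rho| .
\label{eq:decomp}
\end{equation}
Here $G$ and $G'$ are independent matrices of independent standard normal entries. The sign is $+$ for $\rho\ge0$ and $-$ for $\rho<0$. Thus
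\begin{equation}
-A=\frac{\gamma}{\sqrt S}(K-G),\qquad K=\frac{\sqrt S}{\gamma}(D-\tau W).
\label{eq:K}
\end{equation}

Except in Section~\ref{sec:feas}, $X$ is deterministic or independent of $B$. It may depend on $S$ and $D$ in any way, and the ratios of its entries may be arbitrarily large.

\section{For $\rho\ge0$, abundances change the probability of instability by at most a polynomial factor}

Let $g$ be a standard normal vector in $\mathbb R^S$. For a symmetric matrix $K$ define
\begin{equation}
p(K)=\begin{cases}\PP_g\big(|K^{-1}g|>1\big)&\text{if }K\succ0\text{ and }\tr K^{-2}\le1,\\ 1&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:compare}
There is an absolute constant $C$ with the following property. Let $0\le\rho<1$ and $S\ge S_0(\rho)$. Let $D$ be any deterministic real symmetric matrix with $\|D\|\le S$, and let $K$ be given by equation~\eqref{eq:K}. Then, for every deterministic positive diagonal $X$,
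\begin{equation}
\tfrac1{120}\,\E\,p(K)\le\PP(XA\text{ is unstable})\le S^{C}\,\E\,p(K).
\end{equation}
\end{theorem}

The outer terms do not involve $X$. In particular, $XA$ and $A$ have the same probability of instability up to a power of $S$. No distance from the threshold is required. For example, if $\rho=0$ and $D=\kappa I$ with $\kappa\ge1$, then $p(K)=\PP(\chi^2_S>\kappa^2S)$. Any given abundance vector is therefore stable with high probability as soon as $\kappa\ge1+C'\sqrt{\log S/S}$, for an absolute constant $C'$.

The lower bound comes from an exact identity, valid for every invertible real matrix $K$:
\begin{equation}
\PP\big(\det(K-G)\det K<0\big)=\tfrac12\,\PP\big(|K^{-1}g|>1\big).
\label{eq:sign}
\end{equation}
A determinant of the wrong sign forces instability whatever the abundances are.

The upper bound says that oscillatory instabilities, which do depend on $X$, are never much more likely. We bound the probability that $K-G$ is nearly singular, for a \emph{complex} matrix $K$, in terms of the singular values of $K$ alone. Abundances enter by adding $zX^{-1}$ with $\re z\ge0$, and this can only raise the singular values of a positive definite matrix. Polynomially many values of $z$ suffice, however many time scales $X$ contains.

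\section{The threshold and the exact rate for constant self-regulation}

For $\kappa\ge1+\rho$ define
\begin{equation}
m(\kappa)=\frac{2}{\kappa+\sqrt{\kappa^2-4\rho}},\qquad \Phi(\kappa)=\frac\rho2m(\kappa)^2-\log m(\kappa),
\end{equation}
\begin{equation}
\rate(\kappa)=\int_{1+\rho}^{\kappa}\Big(\frac{a}{1+\rho}-m(a)\Big)da=\frac{\kappa^2}{2(1+\rho)}-\frac12-\Phi(\kappa).
\label{eq:rate}
\end{equation}
The function $\rate$ is increasing and vanishes at $1+\rho$. It is the exponent of the density of real eigenvalues outside the ellipse~\cite{FK16}.

\begin{theorem}\label{thm:rate}
Fix $\rho\in(-1,1)$ and $\kappa>0$, and let $D=\kappa I$. Let $X$ range over deterministic positive diagonal matrices, and let $S\to\infty$.
\begin{itemize}
\item[(a)] If $\kappa>1+\rho$ then, uniformly in $X$,
\[\PP(XA\text{ is unstable})=e^{-S\rate(\kappa)+o(S)}.\]
\item[(b)] If $\kappa>1+\rho$ and $\sum_jx_{\min}/x_j=o(S)$, then also
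\[\PP(XA\text{ is unstable}\mid A\text{ is stable})=e^{-S\rate(\kappa)+o(S)}.\]
\item[(c)] If $\kappa<1+\rho$, then $\sup_X\PP(XA\text{ is stable})\to0$.
\end{itemize}
\end{theorem}

The condition in (b) says that the rarest species is much rarer than most others. It holds almost surely for independent samples from a distribution on $(0,\infty)$ whose support reaches zero, such as a log-normal, a gamma, or the uniform distribution on $(0,1)$. Some condition is needed, because the conditional probability vanishes for $X=I$.

Part (b) is the counterpart, at fixed $\kappa$, of the quantity simulated in~\cite{GGRA}, where the diagonal was adjusted to fix the leading eigenvalue of $A$. At a small distance $d=\kappa-1-\rho$ from the threshold, the rate is
\begin{equation}
\rate=\frac{d^2}{1-\rho^2}+O(d^3).
\end{equation}

Part (c) cannot be read from a limiting spectral density, since an arbitrary sequence of matrices $XA$ need not have an informative one. We show instead that the signs of the characteristic polynomial at suitable positive points are asymptotically uncorrelated. With high probability one of them is negative.

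\section{For $\rho<0$, abundances can destabilize a typical community}

\begin{theorem}\label{thm:fail}
Fix $\rho\in(-1,0)$ and a sufficiently small $\epsilon>0$. Let $D$ be diagonal. Sample the entries of $D$ and $X$ independently of each other and of $B$, with
\[
D_{jj}=\begin{cases}\epsilon&\text{with probability }\rho^2/1000,\\2&\text{otherwise,}\end{cases}\qquad
x_j=\begin{cases}1&\text{with probability }4\epsilon,\\ \epsilon^2&\text{otherwise.}\end{cases}
\]
Then $\PP(A\text{ is unstable})\le e^{-cS}$ for some $c>0$ and all large $S$. Nevertheless, with probability tending to one, $XA$ has a real eigenvalue that is at least $\epsilon$.
\end{theorem}

The range $\rho\ge0$ in Theorem~\ref{thm:compare} is therefore sharp. The counterexample uses no tuning: the abundances are bounded above and below, and carry no information about $A$.

The mechanism is simple. When $\rho<0$, a disturbance to one species returns to it through its partners with the opposite sign. A few species can thus persist with very weak self-regulation, as observed by Barab\'as, Michalska-Smith and Allesina~\cite{BMA}. In equation~\eqref{eq:LV}, however, rare partners respond slowly. If most species are rare, the abundant species with weak self-regulation lose this support and become unstable among themselves.

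\section{Feasible equilibria with random growth rates are rarely unstable}
\label{sec:feas}

When the growth rates are sampled, the equilibrium $x=-A^{-1}r$ depends on $A$, and the previous theorems do not apply. As in~\cite{GGRA}, we take the direction of $r$ to be uniform.

\begin{theorem}\label{thm:feas}
Fix $\rho\in(-1,1)$ and $\kappa>1+\rho$, and let $D=\kappa I$. Let $r$ be uniform on the unit sphere and independent of $A$. Put $x=-A^{-1}r$ and $X=\diag(x)$. There is $c>0$ such that, for large $S$,
\[
e^{-S\rate(\kappa)-o(S)}\le\PP\big(XA\text{ is unstable}\mid x\text{ is feasible}\big)\le e^{-cS}.
\]
\end{theorem}

The pair $(A,r)$ is conditioned jointly, so each interaction matrix is weighted by the size of its feasibility domain. Feasibility has probability $2^{-S}$, by a sign symmetry of the kind used in~\cite{Servan}. The proof describes the law of $A$ given $x$. Apart from a determinant weight, it is that of an elliptic matrix rescaled in the direction of $x$, plus independent noise of rank one.

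\section{Discussion}

In the Gaussian model, whether abundances can be ignored depends on how stability arises. With symmetric mean interactions and $\rho\ge0$, the probability of instability is governed by the response at zero frequency, which abundances do not affect. With $\rho<0$, stability may rely on feedback through other species, and abundances set the speed of that feedback. Constant self-regulation rules out this failure, while variable self-regulation permits it.

These results concern each abundance vector separately. They do not assert D-stability, which requires one matrix $A$ to be stable against all $X$ at once, and they say nothing about global stability. The exact identities use Gaussian entries, including the small fluctuations of the diagonal. We have not determined the speed of convergence in Theorem~\ref{thm:rate}(c) or the exact rate in Theorem~\ref{thm:feas}. We also leave open the variant of Theorem~\ref{thm:feas} in which $A$ is drawn first and $r$ is then drawn from its feasibility domain.

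\appendix

\section{Notation and standard facts}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\smin$ for the least singular value. We set $\Her T=(T+T^*)/2$ and call $T$ \emph{accretive} if $\Her T\succeq0$. With $Y=X^{-1}$, the matrix $XA$ is unstable exactly when $zY-A$ is singular for some $z$ with $\re z\ge0$. Constants $c,C>0$ may change from line to line and never depend on $S$ or $X$. We use the following facts.

\textbf{(F1)} An $L$-Lipschitz function $F$ of a standard normal vector satisfies $\E e^{t(F-\E F)}\le e^{t^2L^2/2}$ and $\operatorname{Var}F\le\E|\nabla F|^2$. Also $\PP(\|G\|>2\sqrt S+t)\le e^{-t^2/2}$.

\textbf{(F2)} If $\Her T\succeq K\succ0$, the ordered singular values of $T$ dominate the ordered eigenvalues of $K$~\cite{FH}. This follows from the min-max principle and $|Tv|\ge v^*Kv$ for unit $v$.

\textbf{(F3)} For any complex $K$, $\PP(\smin(K-G)\le s)\le2S^{3/2}s$ (compare~\cite{SST}). Indeed, on this event some row is within $\sqrt S s$ of the span of the others. A unit normal to that span has real or imaginary part of norm at least $1/\sqrt2$, so this has probability at most $2\sqrt Ss$ for each row.

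\textbf{(F4)} Let $\xi=\sum_j\mu_jg_j^2$ with $\mu_j\ge0$ and $\sum_j\mu_j=1$. Then $\PP(\xi>1)$ and $\PP(\xi<1)$ are at least $1/60$. Indeed, $\zeta=\xi-1$ satisfies $\E\zeta^4\le15(\E\zeta^2)^2$. H\"older's inequality gives $\E\zeta_\pm=\frac12\E|\zeta|\ge(\E\zeta^2/60)^{1/2}$, and the Cauchy-Schwarz inequality concludes.

\textbf{(F5)} We have $\|W\|\to2$ in probability. For $T=\kappa I-\tau W$ with $\kappa>0$, the semicircle law gives
\[
\Theta:=\lim_{t\downarrow0}\lim_{S\to\infty}\frac{\gamma^2}S\tr(T^TT+t)^{-1}=
\begin{cases}(1+\rho)m/\kappa&\rho\le0,\\ (1-\rho)m^2/(1-\rho m^2)&\rho>0,\ \kappa>2\sqrt\rho,\\ \infty&\rho>0,\ \kappa\le2\sqrt\rho.\end{cases}
\]
Here $m=m(\kappa)$ is given by the same formula as above and satisfies $\kappa=1/m+\rho m$. Hence $\Theta<1$ for $\kappa>1+\rho$, and $\Theta>1$ for $\kappa<1+\rho$.

\textbf{(F6)} The empirical spectral distribution of $B$ converges to the uniform law on the ellipse with semi-axes $1\pm\rho$~\cite{NO}. With probability tending to one, all eigenvalues lie in any fixed neighborhood of this ellipse~\cite{OR}. Consequently $S^{-1}\log|\det(t-B)|\to\Phi(t)$ in probability, locally uniformly for $t>1+\rho$.

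\section{Gaussian identities}

Let $U,V$ be real $S\times k$ matrices. Put $Q=V^TV$, $M=U(I+Q)^{-1}V^T$ and $\Pi=(I+VV^T)^{-1/2}$. Completing the square in each row of $G$ gives
\begin{equation}
\E\big[F(G)e^{-\|U-GV\|_F^2/2}\big]=\det(I+Q)^{-S/2}\,e^{-\frac12\tr U(I+Q)^{-1}U^T}\;\E F(M+G\Pi).
\label{eq:tilt}
\end{equation}
For complex $K_1,K_2$ we also have a standard duality formula (compare~\cite{FK07}):
\begin{equation}
\E\big[\det(K_1-G\Pi)\det(K_2-G\Pi)\big]=\int_0^\infty e^{-t}\det(K_1^TK_2+t\Pi^2)\,dt .
\label{eq:dual}
\end{equation}
To prove it, reduce to $\Pi=I$ and invertible $K_i$, and expand $\det(I-K_i^{-1}G)$ in minors of $G$. Distinct minors are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!=\int_0^\infty t^je^{-t}dt$. The Cauchy-Binet formula sums the resulting terms to~\eqref{eq:dual}.

\begin{proof}[Proof of equation~\eqref{eq:sign}]
For an invertible real matrix $T$,
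\[\sgn\det T=(2\pi)^{-S/2}\int\det T\,e^{-|Tv|^2/2}dv.\]
Take $T=K-G$ and apply~\eqref{eq:tilt} with $V=v$ and $U=Kv$. The rows of $G\Pi$ are independent and centered, so
\[\E\det(K-M-G\Pi)=\det(K-M)=\frac{\det K}{1+|v|^2}.\]
Substitute $u=v/\sqrt{1+|v|^2}$, for which $du=(1+|v|^2)^{-S/2-1}dv$. We obtain
\[
\E\sgn\det(K-G)=\frac{\det K}{(2\pi)^{S/2}}\int_{|u|<1}e^{-|Ku|^2/2}du=\sgn(\det K)\,\PP(|K^{-1}g|<1),
\]
which is equivalent to~\eqref{eq:sign}.
\end{proof}

For complex $K$ and $0\le\lambda<\smin(K)^2$ define
\begin{equation}
\Psi_\lambda(K)=e^{-\lambda/2}\det\big(I-\lambda(K^*K)^{-1}\big)^{-1/2}\ \ge e^{-\lambda/2}.
\end{equation}
This quantity decreases in each singular value of $K$. For real $K$ it is the Chernoff bound for $\PP(|K^{-1}g|>1)$, and it loses only a polynomial factor.

\begin{lemma}\label{lem:chernoff}
Let $K$ be real with $\|K^{-1}\|_F\le1$ and $\|K\|\le N$. For some $\lambda\in[0,\smin(K)^2)$ we have $\Psi_\lambda(K)\le CN^4\,\PP(|K^{-1}g|>1)$, with $C$ absolute.
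\end{lemma}

\begin{proof}
Choose $\lambda$ with $\tr(K^TK-\lambda)^{-1}=1$, and put $\xi=|(K^TK-\lambda)^{-1/2}g|$. A change of Gaussian density gives
\[\PP(|K^{-1}g|>1)=\Psi_\lambda(K)\,\E\big[e^{-\lambda(\xi^2-1)/2};\ \xi>1\big].\]
Let $\delta=N^{-2}\le1$. Since $\lambda\le N^2$, it suffices to show that $\pi:=\PP(1<\xi<1+\delta)\ge c\delta^2$. Suppose $\pi\le1/120$. By (F4), the variable $\min(1,(\xi-1)_+/\delta)$ takes each of the values $0$ and $1$ with probability at least $1/120$. As $\xi$ is $1$-Lipschitz in $g$, (F1) bounds the variance of this variable by $\pi/\delta^2$.
\end{proof}

\section{The least singular value at a complex frequency}

\begin{proposition}\label{prop:smin}
Let $N\ge\max(S,10)$, and let $K$ be complex with $\|K\|\le N$ and $\|K^{-1}\|_F\le1$. For $0\le\lambda<\smin(K)^2$ and $N^{-1}\le s\le N$,
\[\PP\big(\smin(K-G)\le s\big)\le N^Ce^{4s\sqrt\lambda}\,\Psi_\lambda(K),\]
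with $C$ absolute.
\end{proposition}

\begin{proof}
The bound is trivial for $\lambda\le1$, so assume $1\le\lambda\le N^2$. Write $T=K-G$.

\emph{Step 1: a lower cutoff.} Write $G=\sqrt{1-N^{-8}}\,G_1+N^{-4}G_2$ with independent copies $G_1,G_2$. If both have norm at most $N^2$, then $\|G-G_1\|\le s$. Given $G_1$, (F3) shows that $\smin(T)\ge N^{-8}$ with probability at least $3/4$. Hence
\[
\PP(\smin(K-G_1)\le s)\le2\,\PP(\Omega)+e^{-N^2},\qquad \Omega=\{N^{-8}\le\smin(T)\le2s\}.
\]
The last term is at most $\Psi_\lambda(K)$.

\emph{Step 2: the response to a random forcing.} Let $v=T^{-1}(g_1+ig_2)$, with independent standard normal vectors $g_1,g_2$, and let $R^2=\sqrt\lambda/s$. Fix $G\in\Omega$. The component of $g_1+ig_2$ along the least left singular vector of $T$ has modulus at least $2sR$ with probability $e^{-2s\sqrt\lambda}$. In that case $|v|\ge R$. By Markov's inequality we then also have $|v|\le N^{10}$ with conditional probability at least $1/2$. Therefore
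\[\PP(\Omega)\le2e^{2s\sqrt\lambda}\,\PP(R\le|v|\le N^{10}).\]

\emph{Step 3: the density of the response.} The density of $v$ is $(2\pi)^{-S}\E[|\det T|^2e^{-|Tv|^2/2}]$. Apply~\eqref{eq:tilt}, taking the columns of $V$ and of $U$ to be the real and imaginary parts of $v$ and of $Kv$.

For $|v|\le N^{10}$, the matrix $(K-M)^*(K-M)-K^*K$ has rank at most $4$ and norm at most $N^C$. Also $K^*K\succeq I\succeq\Pi^2$. By~\eqref{eq:dual} and the inequality of arithmetic and geometric means,
\[
\E|\det(K-M-G\Pi)|^2\le N^C\int_0^\infty e^{-t}\det(K^*K+t)\,dt\le N^C|\det K|^2\int_0^\infty e^{-t}(1+t/S)^Sdt .
\]
The last integral is at most $S+1$. Since $|\det K|^2$ is the Jacobian of $V\mapsto U$,
\begin{equation}
\PP(R\le|v|\le N^{10})\le N^C\int_{R^2\le\tr Q\le N^{20}}\varphi_{I+Q}(U)\,dU .
\label{eq:self}
\end{equation}
Here $\varphi_\Sigma$ is the density of $S$ independent centered normal rows with $2\times2$ covariance $\Sigma$, and $Q=V^TV$ is a function of $U$.

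\emph{Step 4: freezing the covariance.} There is a set of at most $N^C$ matrices $Q_0$ such that every $Q$ in~\eqref{eq:self} satisfies $Q\preceq Q_0\preceq Q+I/S$ for one of them. Then $\varphi_{I+Q}\le e\,\varphi_{I+Q_0}$. Moreover, the vector $w=Kv/\sqrt{\tr(I+Q_0)}$ satisfies
\begin{equation}
|K^{-1}w|^2\ge\frac{\tr Q}{\tr Q+4}\ge1-\frac4{R^2}.
\label{eq:event}
\end{equation}
Under $\varphi_{I+Q_0}$ the vector $w$ has, up to a fixed phase, the law of $\sqrt a\,g_1+i\sqrt{1-a}\,g_2$ for some $a\in[0,1]$.

Let $H=(KK^*)^{-1}$, and let $\mathcal H$ be its real $2S\times2S$ representation. Then
\[
\E e^{\lambda|K^{-1}w|^2/2}=\det\big(I-\lambda\mathcal H^{1/2}\diag(aI,(1-a)I)\mathcal H^{1/2}\big)^{-1/2}.
\]
By concavity of $\log\det$, this is largest at $a\in\{0,1\}$. There it equals $\det(I-\lambda(H+\bar H)/2)^{-1/2}$, which is at most $\det(I-\lambda H)^{-1/2}$ by concavity again. So~\eqref{eq:event} has probability at most $e^{2\lambda/R^2}\Psi_\lambda(K)=e^{2s\sqrt\lambda}\Psi_\lambda(K)$. Summing over $Q_0$ completes the proof.
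\end{proof}

The next consequence is an exponential form of the usual criterion for lying outside the spectrum of a deformed random matrix~\cite{AFM,BC}.

\begin{lemma}\label{lem:gap}
Fix $a\in(0,1)$. Let $T$ be deterministic and complex, with $\|T\|\le S$, $\smin(T)\ge a$ and $\gamma^2\|T^{-1}\|_F^2/S\le1-a$. For some $c=c(a,\gamma)>0$ and all large $S$,
\[\PP\big(\smin(T-\gamma G/\sqrt S)\le c\big)\le e^{-cS}.\]
\end{lemma}

\begin{proof}
Take $K=\sqrt S\,T/\gamma$ and $\lambda=a^3S/2\le(a/2)\smin(K)^2$. Then
\[-\log\det(I-\lambda(K^*K)^{-1})\le\lambda\frac{1-a}{1-a/2}\le\lambda(1-a/2),\]
so $\Psi_\lambda(K)\le e^{-a\lambda/4}$. Apply Proposition~\ref{prop:smin} with $N=S^2$ and $s=c\sqrt S/\gamma$, for small $c$.
\end{proof}

We now reduce all frequencies to a small set, uniformly in the abundances.

\begin{lemma}\label{lem:net}
Let $Y$ be positive diagonal, $0<\delta<1$ and $\psi(w)=w/(1+\delta w)$. There is a set $\mathcal Z$ of at most $CS\delta^{-4}$ matrices of the form $\psi(zY)$, $\re z\ge0$, with the following properties. Each is accretive and has norm at most $1/\delta$. For any matrix $T$, if $zY+T$ is singular for some $z$ with $\re z\ge0$, then
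\[\smin(Z+T)\le\delta(1+\|T\|^2)\quad\text{for some }Z\in\mathcal Z.\]
\end{lemma}

\begin{proof}
For $\re w\ge0$ we have $\re\psi\ge0$, $|\psi|\le1/\delta$ and $|\psi'(w)|\le(1+\delta^2|w|^2)^{-1}$. Along each ray from the origin, the curve $z\mapsto\psi(zY)$ thus has length at most $\pi S/(2\delta)$ in operator norm. Its derivative in $\arg z$ has norm at most $1/(2\delta)$. This gives a $\delta$-net $\mathcal Z$ of the stated size.

If $(zY+T)v=0$ with $|v|=1$, put $v'=(I+\delta zY)v=v-\delta Tv$. Then $|v'|\ge1$ and $(\psi(zY)+T)v'=-\delta T^2v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:compare}}
\label{app:compare}

Condition on $W$, so that $K$ is a fixed symmetric matrix. The matrix $XA$ is unstable exactly when $zY+K-G$ is singular for some $z$ with $\re z\ge0$.

\emph{Lower bound.} The determinant of $zY+K-G$ is positive for large real $z$. If it is negative at some $z\ge0$, then $XA$ has a positive real eigenvalue. When $K\succ0$ and $\tr K^{-2}\le1$, equation~\eqref{eq:sign} shows that it is negative at $z=0$ with probability $p(K)/2$.

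Otherwise, by continuity, some $z\ge0$ satisfies $zY+K\succ0$ and $\tr(zY+K)^{-2}=1$. At this $z$, equation~\eqref{eq:sign} and (F4) give probability at least $1/120$. We have proved slightly more than was claimed:
\begin{equation}
\PP(XA\text{ has a positive real eigenvalue})\ge\E p(K)/120 .
\label{eq:reallower}
\end{equation}

\emph{Upper bound.} Put $N_0=S^4$. For large $S$ we have $\PP(\|K\|>N_0)\le e^{-S^4}$. On the other hand, $p(K)\ge ce^{-\|K\|^2}$, and $\|K\|=O(S^{3/2})$ with probability at least $1/2$. So $\E p(K)\ge e^{-O(S^3)}$, and the event $\|K\|>N_0$ is negligible.

We may thus assume $\|K\|\le N_0$, $K\succ0$ and $\tr K^{-2}\le1$. The event $\|G\|>N_0^2$ has probability at most $e^{-N_0^2}\le Cp(K)$. Outside it, Lemma~\ref{lem:net} with $\delta=N_0^{-6}$ shows that instability implies $\smin(Z+K-G)\le1/N_0$ for one of at most $S^C$ accretive matrices $Z$.

Take $\lambda\le N_0^2$ from Lemma~\ref{lem:chernoff}. By (F2),
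\[\|(Z+K)^{-1}\|_F\le1,\qquad\Psi_\lambda(Z+K)\le\Psi_\lambda(K)\le CN_0^4\,p(K).\]
Proposition~\ref{prop:smin} with $N=2N_0^6$ and $s=1/N_0$, followed by a union bound and an average over $W$, completes the proof. \qed

\section{Resolvent estimates}

\begin{lemma}\label{lem:dyson}
Let $\rho<0$, and let $T_0$ be deterministic with $\Her T_0\succeq aI$, $a>0$. Put
\[R=(T_0-\tau W)^{-1},\quad\mu=\frac{\E\tr R}S,\quad f=\frac{\E\|R\|_F^2}S,\quad H=(T_0+\tau^2\mu)^{-1}.\]
Then $\re\mu>0$ and
\begin{equation}
\mu=\frac{\tr H}S+O(S^{-1}),\qquad\frac f{1+\tau^2f}=\frac{\|H\|_F^2}S+O(S^{-1}).
\label{eq:dyson}
\end{equation}
Both $\tr R/S$ and $\|R\|_F^2/S$ deviate from their means by more than $\eta$ with probability at most $2e^{-c\eta^2S^2}$. The constants depend only on $a$.
\end{lemma}

\begin{proof}
Since $W$ is antisymmetric, $\|R\|\le1/a$ and $\Her R\succeq aR^*R$. The two normalized traces are $O(1/S)$-Lipschitz functions of $G'$, which gives the concentration.

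For a fixed matrix $F$ we have $\E WFW=(F^T-(\tr F)I)/S$. Gaussian integration by parts and the concentration give, in operator norm,
\begin{align*}
\tau\E[WR]&=-\tau^2\mu\,\E R+O(S^{-1}),\\
\tau\E[WRR^*]&=-\tau^2\mu\,\E[RR^*]+\tau^2f\,\E R^*+O(S^{-1}).
\end{align*}
Insert these in $(T_0-\tau W)R=I$ and $(T_0-\tau W)RR^*=R^*$, and use $\|H\|\le1/a$. We find $\E R=H+O(S^{-1})$ and $\E[RR^*]=(1+\tau^2f)HH^*+O(S^{-1})$. Now take traces.
\end{proof}

Note that $f/(1+\tau^2f)$ increases with $f$ and equals $1$ exactly when $\gamma^2f=1$.

\begin{lemma}\label{lem:neg}
Let $\rho<0$, $\kappa>1+\rho$ and $\eta>0$. Let $Z$ be deterministic and accretive, and put $T=\kappa+Z-\tau W$. For large $S$, with probability at least $1-e^{-cS^2}$,
\[\frac1S\tr(T^*T-\kappa^2+a^2)^{-1}\le\frac{m(a)}a+\eta\qquad\text{for all }a\in[1+\rho,\kappa].\]
The constants do not depend on $Z$.
\end{lemma}

\begin{proof}
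Put $L=Z-\tau W$, which is accretive, and $R=(a+L)^{-1}$. Then
\[T^*T-\kappa^2+a^2=a^2+2\kappa\Her L+L^*L\succeq(a+L)^*(a+L).\]
The trace in the statement is therefore at most $\|R\|_F^2\le\re\tr R/a$. Lemma~\ref{lem:dyson} with $T_0=a+Z$ gives $\re\mu\le(a+\tau^2\re\mu)^{-1}+O(S^{-1})$. Hence $\re\mu\le m(a)+O(S^{-1})$. Apply the concentration bound on a finite grid of values of $a$, and use $\|\partial_aR\|\le a^{-2}$ between grid points.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $\rho\in(-1,1)$ and $\kappa>1+\rho$, and let $e$ be a real unit vector. Put $D_*=\kappa I-(\kappa-1)ee^T$ if $\rho\ge0$, and $D_*=\kappa I$ if $\rho<0$. There is $c>0$ such that, for large $S$ and every deterministic $T_0$ with $\Her T_0\succeq D_*$ and $\|T_0\|\le S/2$,
\[\PP(\smin(T_0-B)\le c)\le e^{-cS}.\]
\end{lemma}

\begin{proof}
It suffices to check that $T_0-\tau W$ satisfies the hypotheses of Lemma~\ref{lem:gap} with probability at least $1-e^{-cS}$. For $\rho<0$ this follows from Lemma~\ref{lem:neg} at $a=\kappa$, together with (F5).

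Let $\rho\ge0$ and $P=D_*-\tau W$. For small $c$, the compression of $P-cI$ to $e^\perp$ is positive definite with probability tending to one, because $\kappa>2\tau$. By the semicircle law, its Schur complement tends to $1-c-\rho\,m(\kappa-c)>0$. So $P\succeq cI$ with probability tending to one. By interlacing and (F5), $\gamma^2\tr P^{-2}/S\to\Theta<1$.

Apply (F1) to the least eigenvalue of $P$ and to the normalized trace of $\max(P,c/2)^{-2}$. Both bounds then hold, with slightly worse constants, with probability at least $1-e^{-c'S}$. They pass to $T_0-\tau W$ by (F2).
\end{proof}

We shall also need the bound
\begin{equation}
\E|\det(t-B)|\le e^{S\Phi(t)+o(S)},\qquad\text{locally uniformly for }t>1+\rho .
\label{eq:det}
\end{equation}
To see it, let $\Lambda=\frac12\log\det((t-B)^T(t-B)+\eta^2)$. This function is $O(1/\eta)$-Lipschitz in $(G,G')$ and $(S/\eta)$-Lipschitz in $t$. By Lemma~\ref{lem:uniform} and (F6), $\Lambda\le S(\Phi(t)+C\eta^2)$ with probability tending to one. So (F1) gives $\log\E e^\Lambda\le S(\Phi(t)+C\eta^2)+O_\eta(1)$. Let $\eta\to0$.

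\section{Proof of Theorem~\ref{thm:rate}(a) and (b)}
\label{app:rate}

We use the partial Schur decomposition at a real eigenvalue~\cite{EKS,FK16}. If $t$ is a real eigenvalue of $B$, then $B$ is orthogonally similar to
\[B_t=\begin{pmatrix}t&b^T\\0&B'\end{pmatrix}.\]
For any $F\ge0$ that is invariant under orthogonal conjugation of its matrix argument,
\begin{equation}
\E\sum_{t\text{ real eigenvalue}}F(t,B)=c_S\int e^{-St^2/(2(1+\rho))}\,\E\big[|\det(t-B')|\,F(t,B_t)\big]dt .
\label{eq:schur}
\end{equation}
Here $c_S=(S/2)^{S/2}/(\Gamma(S/2)\sqrt{1+\rho})=e^{S/2+o(S)}$. On the right, $B'$ is distributed as a principal submatrix of $B$ of order $S-1$, and $b$ is an independent centered normal vector with covariance $(1-\rho^2)I/S$.

\emph{Lower bound in (a).} Restrict~\eqref{eq:schur} to $t\in(\kappa,\kappa+1/S)$ and to the event that all eigenvalues of $B'$ have real part below $\kappa$. At most one eigenvalue of $B$ then contributes to the sum. By (F6) and~\eqref{eq:rate},
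\begin{equation}
\PP(\det(-A)<0)\ge e^{-S\rate(\kappa)-o(S)}.
\label{eq:detneg}
\end{equation}
On this event every $XA$ is unstable.

\emph{Upper bound in (a), $\rho\ge0$.} Combine Theorem~\ref{thm:compare} with~\eqref{eq:reallower} for $X=I$. The probability that $XA$ is unstable is at most $S^C$ times the probability that $B$ has a real eigenvalue above $\kappa$. For a large constant $t_1$, (F1) gives $\PP(\|B\|>t_1)\le e^{-S\rate(\kappa)}$. By~\eqref{eq:schur} and~\eqref{eq:det}, the expected number of eigenvalues in $[\kappa,t_1]$ is at most
\[\int_\kappa^{t_1}e^{-S\rate(t)+o(S)}dt\le e^{-S\rate(\kappa)+o(S)}.\]

\emph{Upper bound in (a), $\rho<0$.} We have $\|A\|\le S$ and $\|W\|\le S$ outside an event of probability at most $e^{-S^2}$. By Lemma~\ref{lem:net} with $\delta=S^{-4}$, it suffices to bound $\PP(\smin(Z-A)\le2S^{-2})$ for each accretive $Z$ with $\|Z\|\le S^4$.

Condition on a matrix $W$ in the event of Lemma~\ref{lem:neg}, and put $K_Z=\sqrt S\,T/\gamma$. For small $\eta$, (F5) gives $\|K_Z^{-1}\|_F\le1$. Let $\ell_0=\kappa^2-(1+\rho)^2$ and $\lambda=S\ell_0/\gamma^2$. This value is admissible because $\smin(T)\ge\kappa$. Since $\gamma^2=1+\rho$, the substitution $\ell=\kappa^2-a^2$ gives
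\[
-\frac1S\log\Psi_\lambda(K_Z)=\frac12\int_0^{\ell_0}\Big(\frac1{1+\rho}-\frac1S\tr(T^*T-\ell)^{-1}\Big)d\ell\ \ge\ \rate(\kappa)-\frac{\eta\ell_0}2 .
\]
Apply Proposition~\ref{prop:smin} with $N=S^5$ and $s=1/S$, and let $\eta\to0$.

\emph{Proof of (b).} The upper bound follows from (a), since $A$ is stable with probability tending to one.

For the lower bound, use~\eqref{eq:schur} with $t=\kappa-\eta$ and $\eta\in[S^{-5},2S^{-5}]$. Put $T=\kappa-B'$. Restrict to the event that the eigenvalues of $B'$ have real part below $(\kappa+1+\rho)/2$, that $\|T\|\le C$ and $\|T^{-1}\|\le S^3$, and that $|b|\ge c$. This event has probability tending to one. By (F6) we obtain an orthogonally invariant event, of probability at least $e^{-S\rate(\kappa)-o(S)}$, on which $A$ is stable and, in a suitable orthonormal basis,
\[\eta A^{-1}=-e_1u^T+E,\qquad u=(1,T^{-T}b),\quad|u|\ge1+c,\quad\|E\|\le2S^{-2}.\]

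The symmetric part of $-e_1u^T$ has the nonzero eigenvalues $\alpha=(|u|-1)/2$ and $-\beta=-(|u|+1)/2$. They satisfy $\beta\ge1$ and $\alpha/\beta\ge c$. Conjugate $A$ by an independent Haar orthogonal matrix, which preserves its law. The two eigenvectors become a uniform orthonormal pair $(v,w)$. With $y_j=1/x_j$,
\[\eta\tr(XA)^{-1}\ge\sum_jy_j\big(\alpha v_j^2-\beta w_j^2-2S^{-2}\big).\]

Let $y_1$ be the largest $y_j$, and let $\nu=\sum_jy_j/(Sy_1)$. By hypothesis $\nu\to0$. For any constant $C_1$, the event $v_1^2\ge C_1\nu$ therefore has probability $e^{-o(S)}$. Given $v$, we have $\E w_j^2\le1/(S-1)$. So $\sum_jy_jw_j^2\le3\nu y_1$ with conditional probability at least $1/2$.

For large $C_1$ these two events make $\tr(XA)^{-1}$ positive. The inverse of a stable matrix has negative trace, so $XA$ is unstable. \qed

\section{Decorrelation of signs and proof of Theorem~\ref{thm:rate}(c)}

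Signs of characteristic polynomials were studied for the real Ginibre ensemble by Tribe and Zaboronski~\cite{TZ}. We need a decorrelation estimate that is uniform in $Y$.

\begin{proposition}\label{prop:signs}
Fix $c_0,C_0>0$. Let $T$ be real and deterministic, with $\|T\|\le C_0$ and
\[\frac{\gamma^2}S\tr(T^TT+c_0)^{-1}\ge1+c_0 .\]
Then, uniformly in such $T$ and in positive diagonal $Y$,
\[\PP\big(\det(zY+T-\gamma G/\sqrt S)>0\text{ for all }z\ge0\big)\to0 .\]
\end{proposition}

Theorem~\ref{thm:rate}(c) follows by conditioning on $W$, taking $T=\kappa I-\tau W$, and using (F5).

\begin{proof}
\emph{Step 1: choice of points.} Fix an integer $k$ and a small $\delta>0$. Define $0<z_1<\dots<z_k$ by
\[\frac1S\sum_j\frac{z_ay_j}{1+z_ay_j}=\frac{a\delta}k,\]
and let $Z_a=\diag(\min(z_ay_j,S^4))$.

With probability tending to one, this truncation does not change the sign of the determinant. Indeed, put $T_1=T-\gamma G/\sqrt S$ and assume $\|T_1\|\le C$. Suppose that $(Z'+T_1)v=0$ for a unit vector $v$ and a diagonal $Z'$ between $Z_a$ and $z_aY$. Then $v'=Z_a^{-1}Z'v$ satisfies $|v'|\ge1$, $|v'-v|\le CS^{-4}$ and $(Z_a+T_1)v'=T_1(v'-v)$. By (F3), this has vanishing probability.

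Put $K_a=\sqrt S(T+Z_a)/\gamma$ and $L_a=K_a-G$. We shall prove that
\begin{equation}
\E[\sgn\det L_a\,\sgn\det L_b]\to0\qquad(a<b).
\label{eq:decor}
\end{equation}
The mean square of the average of the $k$ signs then tends to $1/k$. It bounds the probability that all the signs are positive, and $k$ is arbitrary.

\emph{Step 2: the size of one determinant.} Let
\[\mathcal E_a(t)=e^{-t}\det(K_a^TK_a+t),\qquad\mathcal E_a=\max_{t\ge0}\mathcal E_a(t).\]
At most $2\sqrt\delta S$ entries of $Z_a$ exceed $\sqrt\delta$. For small $\delta$, interlacing and the hypothesis thus give $\tr(K_a^TK_a+t)^{-1}\ge1+c_0/2$ for $0<t\le c_0S$. Hence
\begin{equation}
(\log\mathcal E_a)'(t)\ge c_0/2\quad(0<t\le c_0S),\qquad(\log\mathcal E_a)'(t)\le-1/2\quad(t\ge2S).
\label{eq:slopes}
\end{equation}

Next let $0<\epsilon\le1$. Write $\det(L_a^TL_a+\epsilon^2)^{-1}$ as a Gaussian integral over $V\in\mathbb R^{S\times2}$, and apply~\eqref{eq:tilt} with $U=K_aV$. Substitute $V'=V(I+Q)^{-1/2}$, for which $dV'=\det(I+Q)^{-(S+3)/2}dV$ and $\|V'\|_F^2\le2$. Since $\det(I+Q)^{3/2}e^{-\epsilon^2\tr Q/2}\le C\epsilon^{-6}$,
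\begin{equation}
\E\det(L_a^TL_a+\epsilon^2)^{-1}\le\frac{C\epsilon^{-6}}{(2\pi)^S}\int_{\|V'\|_F^2\le2}e^{-\|K_aV'\|_F^2/2}dV'\le\frac{C\epsilon^{-6}}{\mathcal E_a}.
\label{eq:negmom}
\end{equation}
The last step bounds the indicator of the domain by $e^{t-t\|V'\|_F^2/2}$ and optimizes over $t\ge0$.

\emph{Step 3: cancellation in a product of two determinants.} Fix $a<b$. Let $V=(v_1,v_2)$ and $U=(K_av_1,K_bv_2)$, with $M$ and $\Pi$ as in~\eqref{eq:tilt}. We claim that
\begin{equation}
\big|\E\big[\det(K_a-M-G\Pi)\det(K_b-M-G\Pi)\big]\big|\le\big(S(1+\|V\|_F)\big)^Ce^{-cS}\sqrt{\mathcal E_a\mathcal E_b}.
\label{eq:cancel}
\end{equation}
By~\eqref{eq:dual}, the expectation equals $\int_0^\infty e^{-t}\det(F_a^TF_b)\,dt$, where $F_a=\binom{K_a-M}{\sqrt t\,\Pi}$. Moreover
\[|\det F_a^TF_b|=\sqrt{\det F_a^TF_a\,\det F_b^TF_b}\ \prod_i\cos\theta_i,\]
where the $\theta_i$ are the principal angles between the ranges of $F_a$ and $F_b$. Since $M$ has rank at most $2$,
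\[e^{-t}\det F_a^TF_a\le\big(S(1+\|V\|_F)\big)^C\mathcal E_a(t+1).\]
By~\eqref{eq:slopes}, the values of $t$ outside $[c_0S/2,3S]$ contribute at most the right side of~\eqref{eq:cancel}. For $t$ in this interval it suffices to find $cS$ angles that are at least $c$.

Put $\eta=\delta/(2k)$. By the definition of the $z_a$, there is a set $J$ of at least $\eta S$ indices on which $zy_j/(1+zy_j)$ increases by at least $\eta$ between $z_a$ and $z_b$. On $J$ we have $Z_a\le1/\eta$ and $Z_b-Z_a\ge\eta$. For $v$ supported on $J$, let $w$ be the vector supported on $J$ with $(Z_b-Z_a)w=v$. Put
\[\xi=\binom{K_av}{\sqrt t\,v},\qquad\zeta=\binom{\sqrt t\,w}{-K_b^Tw}.\]
Then $|\xi|,|\zeta|\le C\sqrt S|v|$ and $|\xi^T\zeta|=\sqrt{tS}\,|v|^2/\gamma\ge cS|v|^2$. Also $\zeta$ is orthogonal to the range of $\binom{K_b}{\sqrt tI}$.

Both $M$ and $\Pi-I$ vanish on the orthogonal complement of $v_1,v_2$. After imposing at most four linear conditions on $v$, we therefore have $\xi=F_av$ and $F_b^T\zeta=0$. So the range of $F_a$ contains a subspace of dimension at least $\eta S-4$ whose nonzero vectors all make an angle at least $c$ with the range of $F_b$. This proves~\eqref{eq:cancel}.

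\emph{Step 4: conclusion.} Let $\epsilon=S^{-3}$ and $\chi_a=\det L_a/\det(L_a^TL_a+2\epsilon^2)^{1/2}$. Then $|\chi_a|\le1$, and (F3) gives $\chi_a-\sgn\det L_a\to0$ in probability. We have
\[\E\chi_a\chi_b=(2\pi)^{-S}\int e^{-\epsilon^2\|V\|_F^2}\,\E\big[\det L_a\det L_b\,e^{-\|U-GV\|_F^2/2}\big]dV .\]
Apply~\eqref{eq:tilt} and~\eqref{eq:cancel}, and absorb the powers of $\|V\|_F$ into the factor $e^{-\epsilon^2\|V\|_F^2/2}$. Evaluating the remaining Gaussian integral gives
\[
|\E\chi_a\chi_b|\le S^Ce^{-cS}\sqrt{\mathcal E_a\mathcal E_b}\ \E\big[\det(L_a^TL_a+\epsilon^2)^{-1/2}\det(L_b^TL_b+\epsilon^2)^{-1/2}\big].
\]
By the Cauchy-Schwarz inequality and~\eqref{eq:negmom}, this is at most $S^Ce^{-cS}$. This proves~\eqref{eq:decor}.
\end{proof}

\section{Proof of Theorem~\ref{thm:fail}}

Put $\beta=\rho^2/1000$ and $\alpha=4\epsilon$, and condition on $D$ and $X$.

\emph{The matrix $A$ is stable.} Outside an event of probability $e^{-cS}$, the fraction of species with $D_{jj}=\epsilon$ is at most $2\beta$. Apply Lemma~\ref{lem:dyson} to $T_0=z+D$ with $\re z\ge0$. The diagonal matrix $H$ has the two values
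\[h_1=(z+\epsilon+\tau^2\mu)^{-1},\qquad h_2=(z+2+\tau^2\mu)^{-1}.\]
Both have positive real part, and $|h_2|\le1/2$.

We claim that $|h_1|\le10/|\rho|$. We may assume $|h_1|\ge1$. Then $|1/h_2|\le3$ and $\re(1/h_2)\ge2$, so $\re h_2\ge2/9$. The first equation in~\eqref{eq:dyson} gives $\re\mu\ge1/10$ for large $S$, which proves the claim. Consequently
\[\frac{\|H\|_F^2}S\le\frac14+\frac{200\beta}{\rho^2}<\frac12 .\]
The second equation in~\eqref{eq:dyson} now gives $\gamma^2f\le1/2$.

By concentration and Lemma~\ref{lem:gap}, for each fixed $z$ and large $S$ we have $\smin(z-A)>c$ with probability at least $1-e^{-cS}$. The constant $c$ does not depend on $z$. Also $\|A\|\le C$ with probability at least $1-e^{-S}$. Lemma~\ref{lem:net}, with $Y=I$ and a small constant $\delta$, completes the argument.

\emph{The matrix $XA$ is unstable.} Apply Lemma~\ref{lem:dyson} to the real matrix $T_0=D+\epsilon Y$, for which $\mu>0$. With probability tending to one, the diagonal entries of $H$ fall into three classes:
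\begin{itemize}
\item abundant species with weak self-regulation, a fraction $\alpha\beta+o(1)$, have $H_{jj}=(2\epsilon+\tau^2\mu)^{-1}$;
\item the other abundant species, a fraction at most $\alpha+o(1)$, have $H_{jj}\le1/2$;
\item rare species have $H_{jj}\le\epsilon$.
\end{itemize}
By~\eqref{eq:dyson}, $\mu\le(\alpha\beta+o(1))/(\tau^2\mu)+3\alpha/4+o(1)$. Thus $\mu\le\sqrt{\alpha\beta}/\tau+\alpha$ for large $S$, and
\[\frac{\|H\|_F^2}S\ge\frac{\alpha\beta}{(\tau\sqrt{\alpha\beta}+2\alpha)^2}-o(1).\]
The fraction on the right tends to $1/|\rho|>1$ as $\epsilon\to0$. For small fixed $\epsilon$ we therefore have $\gamma^2f\ge1+c$.

The matrix $T=T_0-\tau W$ has $\smin(T)\ge\epsilon$. By concentration, it satisfies the hypotheses of Proposition~\ref{prop:signs}, for suitable $c_0$ and $C_0$, with probability tending to one. Hence, with probability tending to one, $\det(zY-A)$ has a real zero $z\ge\epsilon$. \qed

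\section{Proof of Theorem~\ref{thm:feas}}

The length of $r$ is irrelevant, so we take $r$ standard normal. For a diagonal sign matrix $\Sigma$, the map $(A,r)\mapsto(\Sigma A\Sigma,\Sigma r)$ preserves the law and sends $x$ to $\Sigma x$. So feasibility has probability $2^{-S}$ and is independent of the pair $(\det A,|x|)$. The lower bound now follows from~\eqref{eq:detneg}.

For the upper bound put $q=|x|^2/S$, $p=q/(1+q)$ and $e=x/|x|$. By Lemma~\ref{lem:uniform}, $q\le C$ outside an event of exponentially small probability. By~\eqref{eq:det}, the same is true of the bound $|\det A|\le e^{S(\Phi(\kappa)+\eta)}$, for any fixed $\eta>0$. By independence, both statements remain true given feasibility.

The density of $x$ given $A$ is $(2\pi)^{-S/2}|\det A|e^{-|Ax|^2/2}$. Let $\PP_x$ be the law of $A$ reweighted by $e^{-|Ax|^2/2}$. Apart from exponentially small terms, the conditional probability of instability is at most
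\begin{equation}
e^{S(\Phi(\kappa)+\eta)}\ \sup_{x>0,\ q\le C}\PP_x(XA\text{ is unstable})\ \int_{q\le C}\E e^{-|Ax|^2/2}\frac{dx}{(2\pi)^{S/2}} .
\label{eq:feasbound}
\end{equation}
The integral runs over all orthants. Its integrand is radial, so this accounts for the factor $2^S$.

\emph{The integral.} Use an orthonormal basis whose first vector is $e$. The first column of $A$ has independent entries. The first entry has mean $-\kappa$ and variance $(1+\rho)/S$, and the others are centered with variance $1/S$. Hence
\[\E e^{-|Ax|^2/2}\le(1+q)^{-(S-1)/2}\exp\Big(-\frac{S\kappa^2p}{2(1+\rho p)}\Big).\]
In polar coordinates, the integral in~\eqref{eq:feasbound} is at most
\[\exp\Big(\frac S2\max_{0<p\le1}\Big[1+\log p-\frac{\kappa^2p}{1+\rho p}\Big]+o(S)\Big).\]
The derivative of the bracket has the sign of $p^{-1/2}+\rho p^{1/2}-\kappa$, which decreases on $(0,1]$. The maximum is thus attained at $p=m(\kappa)^2$, and it equals $-2\Phi(\kappa)$.

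It remains to bound the supremum in~\eqref{eq:feasbound} by $e^{-cS}$. Taking $\eta=c/2$ then finishes the proof.

\emph{The reweighted law.} The weight affects only the first column. Under $\PP_x$, the entry $A_{11}$ has mean $-\kappa(1-p)/(1+\rho p)$ and variance $(1+\rho)(1-p)/(S(1+\rho p))$. For $j>1$ the entry $A_{j1}$ has variance $(1-p)/S$. The entry $A_{1j}$ is still $\rho A_{j1}$ plus independent noise of variance $(1-\rho^2)/S$.

Comparing means and covariances, and using $(1-p)(1+\rho p)\le1$, we find that under $\PP_x$
\[A\overset{d}{=}\Pi(B-D_0)\Pi+e\zeta^T,\]
where
\[\Pi=I-(1-\sqrt{1-p})\,ee^T,\qquad D_0=\kappa(I-ee^T)+\frac{\kappa}{1+\rho p}\,ee^T,\]
and $\zeta$ is a centered normal vector, independent of $B$, with covariance at most $CI/S$. Here $\|\Pi^{-1}\|\le C$. Also $D_0\succeq D_*$, because $\kappa/(1+\rho p)$ exceeds $1$ if $\rho\ge0$ and is at least $\kappa$ if $\rho<0$.

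Let $Z$ be accretive with bounded norm. Then $\Pi^{-1}Z\Pi^{-1}$ is also accretive. By Lemma~\ref{lem:uniform}, the matrix $R=(Z-\Pi(B-D_0)\Pi)^{-1}$ has norm at most $C$ with probability at least $1-e^{-cS}$. Given such an $R$, we have $|\zeta^TRe|\le1/2$ and $|\zeta|\le C$ with probability at least $1-e^{-cS}$. The Sherman-Morrison formula then gives $\smin(Z-A)\ge c$, with $c$ independent of $Z$.

Finally, $\|A\|\le C$ with $\PP_x$-probability at least $1-e^{-S}$. Lemma~\ref{lem:net} with a small constant $\delta$ gives $\PP_x(XA\text{ is unstable})\le e^{-cS}$, uniformly in $x$. \qed

\end{document}
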